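# WORST-CASE COMPLEXITY OF THE TIME-DISCRETIZED MONOTONIC SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salomon [*ESAIM: M2AN* (2007) 77–93] proved that the implicit time-discretized monotonic schemes of quantum control converge. The rate is governed by an unknown Łojasiewicz exponent, and is linear when $\Lambda=T\|\mu\|_*^2\|O\|_*/\alpha$ is less than $1/2$. We study the number of iterations needed to bring the gradient below $\tau$, in the worst case over all time steps, all systems with a given bound on $\Lambda$, and all initial fields whose penalty is at most $\|O\|_*$. For large fixed $\Lambda$ and $\tau\to0$, this number is $\tau^{-1}(\log 1/\tau)^{\Theta(\Lambda)}$. The lower bound comes from a free particle on an interval, with data depending on $\tau$, and excludes any uniform rate for the fields themselves. We also show that the number of iterations is at most logarithmic for $\Lambda<1$, and is of order $\tau^{-2/3}$ at $\Lambda=1$ and slightly above.

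**Mathematics Subject Classification.** 49J20, 68W40, 90C26.

*Keywords and phrases.* Quantum control, monotonic schemes, lower bounds, near-critical values.

## INTRODUCTION

The monotonic algorithms of Tannor *et al.* [17] and of Zhu and Rabitz [20], unified by Maday and Turinici [14], are standard tools for computing laser fields. They apply to the problem of maximizing

$$J(\varepsilon)=\langle\psi(T)|O|\psi(T)\rangle-\alpha\int_0^T\varepsilon^2(t)\,dt,\qquad i\partial_t\psi=(H_0+V-\mu\varepsilon)\psi,\quad\psi(0)=\psi_{init},$$

where the dipole $\mu$ is bounded and the observable $O$ is bounded and nonnegative. Denoting operator norms by $\|\cdot\|_*$, the problem has one dimensionless ratio,

$$\Lambda=\frac{T\|\mu\|_*^2\|O\|_*}{\alpha}.$$

Monotonic time discretizations were designed in [13]. Salomon [15] proved that the resulting fields converge, linearly or algebraically according to the Łojasiewicz exponent of the limit, and linearly if $\Lambda<1/2$. For continuous time, see Ito and Kunisch [9] and Baudouin and Salomon [2]. Convergence results for related methods can be found in [7, 16].

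The numerical test of [15] lies far outside the range $\Lambda<1/2$, and that paper asks for better rate estimates. Its exponents and constants depend on the system and on the time step in an unspecified way. To our knowledge, the best bound free of this dependence is the one given by the monotonicity identity: the gradient falls below $\tau$ within $O(\tau^{-2})$ iterations.

This paper determines how far one can go. Let $K_N(\tau)$ be the worst-case number of iterations of the implicit schemes with $N$ time steps. The worst case is taken over normalized systems with ratio at most $\Lambda$ and initial fields with penalty at most $1$ (see Section 1). We prove the following bounds for small $\tau$, with constants independent of $N$.

- If $M=\lfloor\min(N/2,\Lambda/400)\rfloor\ge3$, then
$$\frac c\tau\left(\frac{\log(1/\tau)}{\log\log(1/\tau)}\right)^{M-3}\le K_N(\tau)\le\frac C\tau\big(\log(1/\tau)\big)^{1+\min(N,256\Lambda)}.\tag{1}$$
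The upper bound holds for all $N$ and $\Lambda$.
- If $\Lambda<1$, then $K_N(\tau)\le C\log(1/\tau)$.
- If $1\le\Lambda\le\Lambda_0$, where $\Lambda_0>1$ is an absolute constant, then $K_N(\tau)$ is of order $\tau^{-2/3}$.

Thus the ratio that appears in [15] as a smallness condition keeps a meaning when it is large: on fine grids it is, up to absolute factors, the power of the logarithm in the complexity. We do not determine the power of $\tau$ for $\Lambda_0<\Lambda<1200$, and the constants $400$ and $256$ are not optimized.

These bounds may be compared with the general theory of smooth optimization. The order $\tau^{-2}$ is essentially sharp for steepest descent [5]. Without restriction on the dimension, no deterministic first-order method does better than $\tau^{-8/5}$, even under bounds on derivatives of high order [4]. Josz [11] obtains gradients of size $o(1/k)$ for the gradient method on a fixed definable function, with no uniformity in the function.

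Our upper bound uses Yomdin's method of near-critical values [18, 19]; see [12] for infinite-dimensional versions and [6] for the related length estimates of gradient curves. The added ingredient is a reduction to $O(\Lambda)$ variables, uniform in the system and the grid. Our lower bound uses a winding valley in the spirit of Nesterov's Chebyshev–Rosenbrock function [10]. The difficulty there is to fit the valley into a Schrödinger problem without increasing $\Lambda$.

Section 1 describes the schemes, and Section 2 contains estimates on the derivatives of the cost. The lower and upper bounds in (1) are proved in Sections 3 and 4. Section 5 deals with the threshold $\Lambda=1$.

## 1. DISCRETE SETTING

### 1.1. Systems and cost functional

A *system* consists of a measure space $\Omega$ (for instance a domain or a finite grid), a self-adjoint operator $H_0$ on $L^2(\Omega)$, real multiplication operators $V$ and $\mu$, an operator $O\ge0$ and a unit vector $\psi_{init}$. Scalar products in $L^2(\Omega)$ are antilinear in the first argument.

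Measuring $t$, $\varepsilon$ and $J$ in the units $T$, $(T\|\mu\|_*)^{-1}$ and $\|O\|_*$ does not affect the schemes. We therefore assume throughout that

$$T=1,\qquad\|\mu\|_*\le1,\qquad\|O\|_*\le1,\qquad\alpha=1/\Lambda.$$

Let $\Delta T=1/N$. Fields belong to $\mathbb R^N$, with scalar product $u\cdot v=\Delta T\sum_ju_jv_j$ and norm $\|\cdot\|$. Gradients and Hessians refer to this product. The Strang propagator and the final state are

$$U(s)=e^{-iH_0\Delta T/2}e^{-i(V-\mu s)\Delta T}e^{-iH_0\Delta T/2},\qquad\Psi(u)=U(u_{N-1})\cdots U(u_0)\psi_{init}.$$

From now on, $J$ denotes the discrete cost

$$J(u)=F(u)-\alpha\|u\|^2,\qquad F(u)=\langle\Psi(u),O\Psi(u)\rangle\in[0,1].$$

### 1.2. The implicit schemes

Fix $\delta,\eta\in[0,2)$, not both zero. Put $U[s,s']=(U(s)-U(s'))/(s-s')$ and $U[s,s]=U'(s)$. Given $\varepsilon^k$, the schemes of [13, 15] perform a backward sweep ($j=N-1,\dots,0$) and then a forward sweep ($j=0,\dots,N-1$):

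$$\begin{aligned}\tilde\varepsilon^k_j&=(1-\eta)\varepsilon_j^k+\frac{\eta}{\alpha\Delta T}\operatorname{Re}\langle\chi^k_{j+1},U[\tilde\varepsilon^k_j,\varepsilon^k_j]\psi^k_j\rangle,\\ \varepsilon^{k+1}_j&=(1-\delta)\tilde\varepsilon_j^k+\frac{\delta}{\alpha\Delta T}\operatorname{Re}\langle\chi^k_{j+1},U[\varepsilon^{k+1}_j,\tilde\varepsilon^k_j]\psi^{k+1}_j\rangle.\end{aligned}\tag{2}$$

Here $\psi_0^k=\psi_{init}$, $\psi^k_{j+1}=U(\varepsilon_j^k)\psi_j^k$, $\chi_N^k=O\psi_N^k$ and $\chi_j^k=U(\tilde\varepsilon_j^k)^*\chi_{j+1}^k$. Each scalar equation has a solution, since its right-hand side is bounded and continuous in the unknown. Any solution may be selected.

We define $K_N(\tau)$ as the supremum of

$$\min\{k:\ \|\nabla J(\varepsilon^k)\|\le\tau\}$$

over all systems and all sequences (2) with $\alpha\|\varepsilon^0\|^2\le1$. Unless otherwise stated, the positive constants $a,c,C,\tau_0$ depend only on $\Lambda,\delta,\eta$. The values of $c$ and $C$ may change from line to line.

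### 1.3. Increase of the cost

The next lemma is a variant of [15, Eq. (21) and Lem. 3.4]. It is the only property of the schemes that we use.

**Lemma 1.1.** *There exists $a>0$ such that*

$$J(\varepsilon^{k+1})-J(\varepsilon^k)\ge a\max\big(\|\varepsilon^{k+1}-\varepsilon^k\|^2,\ \|\nabla J(\varepsilon^k)\|^2\big).\tag{3}$$

*Proof.* Let $\ell(u)=2\operatorname{Re}\langle O\Psi(\varepsilon^k),\Psi(u)\rangle$ and $\Phi(u)=\ell(u)-\alpha\|u\|^2$. Then $\nabla\Phi(\varepsilon^k)=\nabla J(\varepsilon^k)$. Since $O\ge0$, we also have $J(u)-J(\varepsilon^k)\ge\Phi(u)-\Phi(\varepsilon^k)$.

Each equation in (2) replaces one component $u_j$ of the current field by $u_j+h$, where

$$2\alpha h=\vartheta(\bar g-2\alpha u_j).$$

Here $\vartheta\in\{\eta,\delta\}$, and $\bar g$ is the mean of $(\nabla\ell)_j$ along the move. If $\vartheta=0$, then $h=0$. Otherwise $\Phi$ increases by $\alpha(2/\vartheta-1)\Delta T\,h^2$. Hence

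$$J(\varepsilon^{k+1})-J(\varepsilon^k)\ge c\big(\|\tilde\varepsilon^k-\varepsilon^k\|^2+\|\varepsilon^{k+1}-\tilde\varepsilon^k\|^2\big).$$

Consider the first sweep with $\vartheta\ne0$. It starts from $\varepsilon^k$; let $v$ be its total displacement. The second partial derivatives of $\ell$ are bounded by $2\Delta T^2$, so $|\bar g-(\nabla\ell(\varepsilon^k))_j|\le2\|v\|$ during this sweep. Therefore $\|\nabla J(\varepsilon^k)\|\le(2\alpha/\vartheta+2)\|v\|$, and (3) follows. $\square$

## 2. DERIVATIVES OF THE COST FUNCTIONAL

### 2.1. Derivatives of arbitrary order

The formula $F(u)=\langle\Psi(\bar u),O\Psi(u)\rangle$ extends $F$ to an entire function on $\mathbb C^N$. We have $\|U^{(n)}(s)\|_*\le\Delta T^ne^{\Delta T|\operatorname{Im}s|}$. By Leibniz's rule, each partial derivative of $F$ of order $n$ is bounded by $(2\Delta T)^ne^{2\|\operatorname{Im}u\|}$ (see [3] for estimates of this kind). In an orthonormal basis, this gives the Hilbert–Schmidt bound

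$$\|D^nF(u)\|_{HS}\le2^ne^{2\|\operatorname{Im}u\|}.\tag{4}$$

### 2.2. The Hessian

The Hessian of $F$ is built from triangular parts of Gram matrices. We need the classical weak-type estimate for such matrices (see [8]), and include a proof to fix the constant.

**Lemma 2.1.** *Let $X$ be a complex lower triangular matrix with real diagonal, such that $P=(X+X^*)/2\ge0$. For $t>0$, at most $4\operatorname{tr}P/t$ singular values of $X$ exceed $t$.*

*Proof.* Let $Y=X(t+X)^{-1}$. The Hermitian part of $(t+X)^*Y(t+X)$ is $tP+X^*X\ge X^*X$. Thus $(Y+Y^*)/2\ge Y^*Y$, and

$$\operatorname{tr}Y^*Y\le\operatorname{Re}\operatorname{tr}Y=\sum_j\frac{P_{jj}}{t+P_{jj}}\le\frac{\operatorname{tr}P}t.$$

If $|Xv|\ge t|v|$ on a subspace $S$, then $|Yw|\ge|w|/2$ for $w\in(t+X)S$. Hence $\dim S\le4\operatorname{tr}Y^*Y$. $\square$

**Lemma 2.2.** *Let $u\in\mathbb R^N$. Then $\|\nabla F(u)\|\le1$ and $\|\nabla^2F(u)\|_{HS}\le2$. Moreover, there is a subspace $E\subset\mathbb R^N$ with $\dim E\le256\Lambda$ such that the orthogonal projection $Q$ onto $E^\perp$ satisfies*

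$$\|Q\,\nabla^2F(u)\,Q\|_*\le\alpha/2.\tag{5}$$

*Proof.* We have $\partial_j\Psi=i\Delta T\mu_j\Psi$, where $\mu_j=W_j\mu W_j^*$ and $W_j=U(u_{N-1})\cdots U(u_{j+1})e^{-iH_0\Delta T/2}$. Consequently,

$$\partial_jF=\Delta T\langle\Psi,B_j\Psi\rangle,\qquad B_j=i[O-\tfrac12,\mu_j].$$

The operator $B_j$ is self-adjoint, has norm at most $1$, and does not depend on $u_l$ for $l\le j$. Put $b_j=B_j\Psi$ and $d_j=i\mu_j\Psi$. The entries of the symmetric matrix $\nabla^2F(u)$ are

$$h_{jl}=2\Delta T\operatorname{Re}\langle b_j,d_l\rangle\qquad(l\le j).$$

The first two assertions follow.

For $\zeta\in\{\pm1,\pm i\}$, consider the Gram matrix $P^\zeta_{jl}=\Delta T\langle b_j+\zeta d_j,b_l+\zeta d_l\rangle$. Then $\sum_\zeta\operatorname{tr}P^\zeta\le8$. Let $X^\zeta$ be the lower triangular matrix with real diagonal and Hermitian part $P^\zeta$. By polarization,

$$v^\top\nabla^2F(u)\,v=\frac12\operatorname{Re}\sum_\zeta\bar\zeta\,v^\top X^\zeta v\qquad(v\in\mathbb R^N).$$

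By Lemma 2.1, the four inequalities $|X^\zeta v|\le t|v|$ hold on a complex subspace of codimension at most $32/t$. They therefore hold on a subspace of $\mathbb R^N$ of codimension at most $64/t$, where $|v^\top\nabla^2F(u)v|\le2t|v|^2$. Take $t=\alpha/4$. $\square$

## 3. SLOW MONOTONIC SEQUENCES

In this section,

$$M=\lfloor\min(N/2,\Lambda/400)\rfloor\ge3,\qquad m=M-2.$$

We construct a cost functional with an $m$-dimensional torus of global maximizers. A small perturbation then forces the iterates to wind many times around this torus.

### 3.1. Cost functionals of a free particle

We call *free system* a system of the following form: $\Omega$ is a bounded interval, $H_0=-\frac12\partial_x^2$ with Dirichlet conditions, $V=0$, and $O$ is the projection onto a unit vector $\varphi$. We also require $\mu,\psi_{init},\varphi\in C_c^\infty(\Omega)$ and $\|\mu\|_*=1$.

**Lemma 3.1.** *Let $\nu$ be a complex measure on $[-1,1]^N$ of total variation less than $1$, and let $\hat\nu(u)=\int e^{i\xi\cdot u}d\nu(\xi)$. On any ball of $\mathbb R^N$, the function $|\hat\nu|^2$ is a $C^1$ limit of functions $F$ associated with free systems.*

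*Proof.* All the functions involved have Hessians bounded by $4$, so it suffices to obtain uniform approximation on a larger ball.

By partitioning the cube, we may assume that $\nu$ is a finite sum of masses $c_r\neq0$ at points $\xi^r$, $1\le r\le R$. Adding two opposite masses at $(1,\dots,1)$, we may also assume $\sum_r|c_r|=1$.

Choose $\beta\in C_c^\infty(0,1)$ of $L^2$ norm $1$. For $\lambda>0$, put $v=2\lambda N$, $x_r=2\lambda(N+1)r$ and $\Omega=(0,x_{R+1})$. Define

$$\phi_r(t,x)=e^{i(vx-v^2t/2)}\,\lambda^{-1/2}\beta\Big(\frac{x-x_r-vt}\lambda\Big),\qquad0\le t\le1.$$

At each time these packets have disjoint supports in $\Omega$, and $\|(i\partial_t-H_0)\phi_r\|_{L^2}=O(\lambda^{-2})$. Duhamel's formula gives

$$e^{-iH_0\Delta T/2}\phi_r(t)=\phi_r(t+\Delta T/2)+O(\lambda^{-2}).$$

At time $(j+\frac12)\Delta T$, the packet $\phi_r$ is supported in $x_r+[(2j+1)\lambda,(2j+2)\lambda]$. These intervals are pairwise disjoint. Choose $\mu\in C_c^\infty(\Omega)$ with $|\mu|\le1$, equal to $\xi^r_j$ on the interval with indices $(r,j)$. Finally, set

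$$\psi_{init}=\sum_r|c_r|^{1/2}\phi_r(0),\qquad\varphi=\sum_r\bar c_r|c_r|^{-1/2}\phi_r(1).$$

The $j$-th step multiplies the $r$-th packet by $e^{i\Delta T\xi_j^ru_j}$. Hence $\langle\varphi,\Psi(u)\rangle\to\sum_rc_re^{i\xi^r\cdot u}$ uniformly in $u$ as $\lambda\to\infty$. $\square$

We now introduce coordinates that do not depend on $N$. Choose $2M$ disjoint sets of $\lfloor N/2M\rfloor$ time indices. Let $f_1,\dots,f_{2M}$ be their indicator functions, normalized by $\|f_b\|=1$. Since $\lfloor N/2M\rfloor\ge N/4M$, the entries of $f_b$ are at most $\sqrt{4M}$. Every field can be written as

$$u=\sqrt{4M}\sum_by^{(b)}f_b+w,\qquad\|u\|^2=4M|y|^2+\|w\|^2,\tag{6}$$

with $y\in\mathbb R^{2M}$ and $w$ orthogonal to all $f_b$. Here $y^{(b)}=f_b\cdot u/\sqrt{4M}$. Thus an exponential in $y$ with frequency in $[-1,1]^{2M}$ is an exponential $e^{i\xi\cdot u}$ with $\xi\in[-1,1]^N$.

In what follows we identify $\mathbb R^{2M}$ with $\mathbb C^M$ and write $y=(y_1,\dots,y_M)$.

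### 3.2. A torus of maximizers

Consider the probability measure on $\mathbb R^2=\mathbb C$ with mass $2/3$ at the origin and mass $1/3$ spread uniformly over the unit circle. Its Fourier transform $\phi$ is radial and satisfies $1/3\le\phi\le1$ and $\phi(\zeta)=1-|\zeta|^2/12+O(|\zeta|^4)$. Define

$$G_0(y)=\frac12-\frac14\prod_{l=1}^M\phi(y_l)\in\Big[\frac14,\frac12\Big],\qquad J_0(u)=G_0(y)^2-\alpha\|u\|^2.$$

Both functions are invariant under separate rotations of the $y_l$.

**Lemma 3.2.** *The function $J_0$ attains its maximum $J^*$ at a field $u^*$ with $\alpha\|u^*\|^2\le1/4$, whose coordinates satisfy $w=0$ and $y_l^*=r_l>0$ for $1\le l\le m$. The vector $y^*$ depends only on $\Lambda$ and $M$.*

*Proof.* By (6), we have to maximize $G_0(y)^2-4M\alpha|y|^2$, and a maximizer $y^*$ exists. Near the origin,

$$G_0(y)^2=\frac1{16}+\frac{|y|^2}{96}+O(|y|^4),$$

while $4M\alpha\le1/100$. Hence $y^*\ne0$. The bound on $u^*$ follows from $J^*>0$.

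We claim that

$$\phi(\zeta/2)^4<\phi(\zeta)\qquad(\zeta\ne0).\tag{7}$$

Write $\phi(\zeta)=\mathbb E\cos(|\zeta|X)$, where the random variable $X$ vanishes with probability $2/3$. Let $W=1-\cos(|\zeta|X/2)$ and $q=\mathbb EW\in(0,2/3]$. The Cauchy–Schwarz inequality gives $\mathbb EW^2\ge3q^2$. Therefore

$$\phi(\zeta)=\mathbb E(1-4W+2W^2)\ge1-4q+6q^2>(1-q)^4,$$

which is (7).

Suppose that three components of $y^*$ vanish, and let $\zeta$ be a nonzero component. Replace each of these four components by $\zeta/2$. This preserves $|y|$ and strictly increases $G_0$, by (7), which is impossible. So at least $M-2$ components are nonzero. It remains to permute and rotate them. $\square$

### 3.3. A winding valley

For an integer $n\ge2$ and $z\in\mathbb C^m$, let

$$g(z)=\operatorname{Im}z_m-100\sum_{l=1}^m(|z_l|^2-1)^2-100\sum_{l=1}^{m-1}|z_l-z_{l+1}^n|^2,\qquad\mathcal D=\{g\ge-1\}.$$

Let $Z$ be the linear map defined by $(Zz)_l=in^{1-l}z_l$. Its flow preserves both sums, so

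$$Dg(z)[Zz]=n^{1-m}\operatorname{Re}z_m.\tag{8}$$

**Lemma 3.3.** *We have $g\le2$ everywhere, and $|\nabla g|\le Cn$ on $\mathcal D$. Moreover, let $(z^k)$ be a sequence in $\mathcal D$ such that $z^0$ has positive real components and*

$$\sum_k|z^{k+1}-z^k|^2\le\mathcal E,\qquad0<\mathcal E\le n^{-2}.$$

*Then $\operatorname{Re}z_m^k\ge2/5$ for all $k<n^{2m-2}/(16\mathcal E)$.*

*Proof.* On $\mathcal D$ we have $100(|z_m|^2-1)^2\le1+|z_m|$, whence $|z_m|\le2$. Thus $g\le2$, and on $\mathcal D$ each square in the definition of $g$ is at most $3/100$. In particular,

$$4/5\le|z_l|\le6/5,\qquad|z_l-z_{l+1}^n|\le1/5.\tag{9}$$

It follows that $|z_{l+1}|^{n-1}\le7/4$, which gives the bound on $\nabla g$.

Choose arguments $\theta_l^k$ of $z_l^k$ with $\theta_l^0=0$ and increments in $(-\pi,\pi]$. By (9),

$$|\theta_l^{k+1}-\theta_l^k|\le2|z^{k+1}-z^k|.$$

Again by (9), $|z_{l+1}^n/z_l-1|\le1/4$ on $\mathcal D$. Hence $\theta_l^k-n\theta_{l+1}^k$ is within $1/2$ of $2\pi\mathbb Z$. This quantity vanishes for $k=0$, and changes by at most $4n\sqrt{\mathcal E}\le4<2\pi-1$ in one step. It therefore stays in $[-1/2,1/2]$. Summing over $l$ with weights $n^{l-1}$, we obtain

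$$|\theta_1^k-n^{m-1}\theta_m^k|\le n^{m-1}/2.$$

If $|\theta_m^k|\ge1$, the Cauchy–Schwarz inequality now gives $n^{2m-2}/4\le|\theta_1^k|^2\le4k\mathcal E$. For smaller $k$, we have $\operatorname{Re}z_m^k\ge\frac45\cos1>\frac25$. $\square$

### 3.4. Lower bound

**Theorem 3.4.** *Suppose that $M=\lfloor\min(N/2,\Lambda/400)\rfloor\ge3$. For every $\tau\in(0,\tau_0]$ there is a free system such that every sequence (2) starting from $\varepsilon^0=u^*$ satisfies*

$$\|\nabla J(\varepsilon^k)\|>\tau\qquad\text{for all}\quad k\le\frac c\tau\left(\frac{\log(1/\tau)}{\log\log(1/\tau)}\right)^{M-3}.$$

*For the same indices, $\varepsilon^k$ is at distance at least $c$ from every critical point $u$ with $J(u)\ge J(\varepsilon^0)$, and in particular from the limit of the sequence.*

*Proof.* All asymptotic notation refers to $\tau\to0$ and is uniform in $N$. Set

$$n=\Big\lfloor\frac{\log(1/\tau)}{5M\log\log(1/\tau)}\Big\rfloor,\qquad\omega=n^{-M},\qquad\sigma=80\sqrt{2\Lambda}\,\tau\,n^{m-1}.$$

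Then $n\to\infty$, $\tau\le n^{-5Mn}$ and $\tau^2=o(\sigma)$. Let $B=\{u:\alpha\|u\|^2\le2\}$.

*Step 1: the system.* Define $S:\mathbb C^M\to\mathbb C^m$ and $h$ by

$$S(y)_l=\frac{\sin(\omega\operatorname{Re}y_l)+i\sin(\omega\operatorname{Im}y_l)}{\omega r_l},\qquad h=g\circ S.$$

The map $S$ has Lipschitz constant at most $C$. On bounded sets it differs from $y\mapsto(y_l/r_l)_{l\le m}$ by $O(\omega^2)$ in the $C^1$ norm.

As a polynomial in $z$ and $\bar z$, the function $g$ has degree at most $2n$, and the moduli of its coefficients sum to at most $C$. So $h$ is a real trigonometric polynomial with frequencies in $[-2n\omega,2n\omega]^{2M}\subset[-1,1]^{2M}$. The moduli of its coefficients sum to at most $C(C/\omega)^{2n}\le n^{3Mn}$. For small $\tau$ we have $\sigma n^{3Mn}\le1/8$. Consequently,

$$G=G_0+\sigma h$$

takes its values in $[1/8,5/8]$. It is the Fourier transform of a measure on $[-1,1]^{2M}$ of total variation at most $7/8$. Put

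$$\bar J(u)=G(y)^2-\alpha\|u\|^2=J_0(u)+\sigma\,(G+G_0)(y)\,h(y),\tag{10}$$

and note that $3/8\le G+G_0\le9/8$. Lemma 3.1 provides a free system for which $|J-\bar J|\le\tau^2$ and $\|\nabla J-\nabla\bar J\|\le\tau^2$ on $B$.

*Step 2: the superlevel set.* The components of $S(y^*)$ are real and equal to $1+O(\omega^2)$. Hence $h(y^*)=o(1)$ and $J(u^*)=J^*+o(\sigma)$.

Let $\mathcal S=\{u:J(u)\ge J(u^*)\}$. This set contains all the iterates, and lies in $B$ because $0\le F\le1$. Since $J_0\le J^*$, formula (10) shows that $h(y)\ge-o(1)$ on $\mathcal S$. Using also $h\le2$, we obtain

$$S(y)\in\mathcal D,\qquad J(u)-J(u^*)\le3\sigma\qquad(u\in\mathcal S).\tag{11}$$

*Step 3: the gradient.* Let $u\in\mathcal S$ and $z=S(y)$. Consider the direction $\dot u$ with coordinates $\dot y_l=in^{1-l}y_l$ for $l\le m$, all other coordinates being zero. Then $\|\dot u\|\le\|u\|\le\sqrt{2\Lambda}$. By rotation invariance, the derivatives of $G_0$ and of $\|u\|^2$ in this direction vanish.

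We have $DS(y)[\dot y]=Zz+O(\omega^2)$. Thus (8) and Lemma 3.3 give

$$D\bar J(u)[\dot u]=2\sigma G(y)\big(n^{1-m}\operatorname{Re}z_m+O(n\omega^2)\big)=2\sigma G(y)\,n^{1-m}\big(\operatorname{Re}z_m+o(1)\big).$$

If $\operatorname{Re}z_m\ge1/5$, this is at least $\sigma n^{1-m}/40=2\sqrt{2\Lambda}\,\tau$. Therefore

$$u\in\mathcal S,\quad\operatorname{Re}z_m\ge1/5\quad\Longrightarrow\quad\|\nabla J(u)\|\ge2\tau-\tau^2>\tau.\tag{12}$$

*Step 4: the iterates.* Let $y^k$ be the coordinates of $\varepsilon^k$, and $z^k=S(y^k)$. By (3) and (11),

$$z^k\in\mathcal D,\qquad\sum_k|z^{k+1}-z^k|^2\le C\sigma\le n^{-2}.$$

Lemma 3.3 shows that $\operatorname{Re}z_m^k\ge2/5$ for $k<n^{2m-2}/(16C\sigma)$, hence for $k\le c\,n^{M-3}/\tau$. The first assertion follows from (12).

By (12) again, a critical point in $\mathcal S$ has $\operatorname{Re}z_m<1/5$. The Lipschitz bound on $S$ gives the second assertion. $\square$

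**Remark 3.5.** For fixed $N\ge6$ and $\Lambda\ge1200$, there is thus no estimate $\|\varepsilon^k-\varepsilon^\infty\|\le\rho_k$ with $\rho_k\to0$ valid for all free systems, even from a fixed initial field. In this sense [15, Thm. 5.1] has no uniform version.

For $M\ge4$, the system in Theorem 3.4 has to depend on $\tau$. Indeed, estimates (25) and (31) of [15] show that the gradient norms are summable along any single sequence.

## 4. NEAR-CRITICAL VALUES AND UPPER BOUND

For $s>0$, let $\Sigma(s)=\{u\in\mathbb R^N:\|\nabla J(u)\|\le s\}$. The number of iterations is controlled by the size of $J(\Sigma(s))$.

**Lemma 4.1.** *Suppose that $J(\Sigma(s))$ is covered by $q$ intervals of length $\ell$. Then at most $q(1+4\ell/(as^2))$ indices $k$ satisfy $s/2<\|\nabla J(\varepsilon^k)\|\le s$.*

*Proof.* By (3), the corresponding values $J(\varepsilon^k)$ are at mutual distances at least $as^2/4$. $\square$

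### 4.1. Localization

**Lemma 4.2.** *Let $\rho>0$ and $s\le\min(1,\alpha\rho/2)$. Then $\Sigma(s)$ is covered by balls of radius $\rho$ centered in $\Sigma(s)$, whose number is bounded in terms of $\Lambda$ and $\rho$ only.*

*Proof.* For $u\in\Sigma(s)$ we have $\|2\alpha u-\nabla F(u)\|\le s$. Hence $\|u\|\le\Lambda$, and $u$ is within $\rho/4$ of $\nabla F(u)/2\alpha$.

Consider the Hilbert sum of the tensor powers of $\mathbb R^N$. In this space, the vector $\mathbf e(u)=(u^{\otimes n}/\sqrt{n!})_{n\ge0}$ has norm $e^{\|u\|^2/2}$. The Taylor series of $\nabla F$ reads $\nabla F(u)=\mathcal A\,\mathbf e(u)$, where $\mathcal A$ is a linear operator. By (4),

$$\|\mathcal A\|_{HS}^2=\sum_{n\ge0}\frac{\|D^{n+1}F(0)\|_{HS}^2}{n!}\le4e^4.$$

For every $q\ge1$, the singular value decomposition of $\mathcal A$ therefore gives a subspace of dimension at most $q$ that lies within $2e^{2+\Lambda^2/2}/\sqrt q$ of each vector $\nabla F(u)$ with $\|u\|\le\Lambda$. These vectors have norm at most $1$.

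Taking $q$ large in terms of $\Lambda$ and $\rho$, we cover the vectors $\nabla F(u)/2\alpha$ by a bounded number of balls of radius $\rho/4$. The concentric balls of radius $\rho/2$ cover $\Sigma(s)$. It remains to move their centers into $\Sigma(s)$ and double the radius. $\square$

### 4.2. Reduction of the dimension

We use a Lyapunov–Schmidt reduction with uniform constants. Fix $r$ with $0<r\le\min(1,\alpha/120)$, and put

$$L=4e^2+2\alpha,\qquad\rho=\frac{\alpha r}{16L},\qquad s_0=\min(1,\alpha\rho/2).\tag{13}$$

In the next lemma, $C$ may also depend on $r$.

**Lemma 4.3.** *Let $s\le s_0$ and $u^0\in\Sigma(s)$, and let $E$ be a subspace satisfying (5) at $u^0$. There is a holomorphic map $w$ from the ball $\{\|z\|<4\rho\}$ of $E\otimes\mathbb C$ into $E^\perp\otimes\mathbb C$, real for real $z$, such that*

$$\|z+w(z)\|\le r,\qquad Q\nabla J(u^0+z+w(z))=0.$$

*The function $f(z)=J(u^0+z+w(z))-J(u^0)$ is bounded by $C$. If $u\in\Sigma(s)$, $\|u-u^0\|\le\rho$ and $z=(I-Q)(u-u^0)$, then*

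$$\|\nabla f(z)\|\le Cs,\qquad|J(u)-J(u^0)-f(z)|\le Cs^2.\tag{14}$$

*Proof.* On the complex ball of center $u^0$ and radius $r$, estimate (4) gives

$$\|\nabla^2J\|_*\le L,\qquad\|\nabla^2F-\nabla^2F(u^0)\|_*\le8e^2r\le\alpha/2.$$

Note that $4\rho\le r/8$. For $\|z\|<4\rho$ and $w\in E^\perp\otimes\mathbb C$ with $\|w\|\le r/2$, put

$$\Gamma_z(w)=w+\frac1{2\alpha}Q\nabla J(u^0+z+w).$$

The derivative of $\Gamma_z$ is $Q\nabla^2FQ/2\alpha$, whose norm is at most $1/2$. Moreover, $\|\Gamma_z(0)\|\le(s_0+4L\rho)/2\alpha\le r/4$. So $\Gamma_z$ is a contraction of the ball $\|w\|\le r/2$ into itself. Its fixed point $w(z)$ is the uniform limit of the iterates of $0$, and is therefore holomorphic and real for real $z$. Taylor's formula bounds $f$.

Now let $u=u^0+z+w$ be as in the statement. Since $\|\Gamma_z(w)-w\|\le s/2\alpha$, we have $\|w-w(z)\|\le s/\alpha$. Thus $\|\nabla J\|\le Cs$ on the segment from $u$ to $u^0+z+w(z)$. As $\nabla f(z)=(I-Q)\nabla J(u^0+z+w(z))$, this proves (14). $\square$

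### 4.3. Near-critical values of polynomials

The next statement is Yomdin's theorem [18, 19], with the dependence on the degree that we need.

**Lemma 4.4.** *Let $P$ be a real polynomial of degree at most $d$ on $\mathbb R^n$, with $d\ge2$, and let $\gamma>0$. The set*

$$Y=\{P(x):\ |x|\le1,\ |\nabla P(x)|\le\gamma\}$$

*is covered by $C_nd^{n+1}$ intervals of length $\gamma$, where $C_n$ depends only on $n$.*

*Proof.* We may assume $\gamma=1$. Put $q=n+1$, and define $R(x)=P(x_1,\dots,x_n)+x_q$ on $\mathbb R^q$. The gradient of $R$ never vanishes. By Sard's theorem, the map

$$(x,\lambda)\longmapsto\nabla\big(|\nabla R|^2+|x|^2\big)-\lambda\nabla R$$

from $\mathbb R^{q+1}$ to $\mathbb R^q$ has a regular value $v$ with $|v|\le1$. Its preimage is a smooth curve $\Gamma$. Let $\Gamma_0$ be the part of $\Gamma$ where $|x|\le3$ and $|\nabla R|\le3$.

Let $t\in Y+[-1,1]$. The level set $\{R=t\}$ contains a point with $|x|^2\le2$ and $|\nabla R|^2\le2$. So the coercive function $|\nabla R|^2+|x|^2-v^\top x$ has a minimum less than $6$ on this level set. A minimizer satisfies $|x|\le3$ and $|\nabla R|\le3$. Together with its Lagrange multiplier, it gives a point of $\Gamma_0$. Hence

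$$\operatorname{meas}(Y+[-1,1])\le\int_{\Gamma_0}|dR|\le3\sum_{j=1}^q\int_{\Gamma_0}|dx_j|\le3\sum_{j=1}^q\int_{-3}^3\#(\Gamma\cap\{x_j=b\})\,db.$$

Almost every $b$ is a regular value of $x_j|_\Gamma$. For such $b$, the points counted are nondegenerate solutions of one linear equation and $q$ equations of degree at most $2d$. By Bézout's theorem there are at most $(2d)^q$ of them.

The measure is therefore at most $18q(2d)^q$. This bounds the cardinality of a maximal $1$-separated subset of $Y$, and the lemma follows. $\square$

### 4.4. Upper bound

**Theorem 4.5.** *Let $\Lambda>0$, $N\ge1$ and $p=1+\min(N,256\Lambda)$. For every system, every sequence (2) with $\alpha\|\varepsilon^0\|^2\le1$ and every $\tau\in(0,\tau_0]$,*

$$\#\{k:\ \|\nabla J(\varepsilon^k)\|>\tau\}\le C\,\tau^{-1}\big(\log(1/\tau)\big)^p.$$

*Proof.* Take $r=\min(1,\alpha/120)$ in (13). Let $s\le s_0$ and $d=2+\lceil\log_2(1/s)\rceil$. Cover $\Sigma(s)$ by at most $C$ balls, as in Lemma 4.2. At the center of each ball, apply Lemma 4.3 with the subspace given by Lemma 2.2.

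Let $P$ be the Taylor polynomial of $f$ of degree $d$. By Cauchy's estimates, $|f-P|\le C2^{-d}$ on the complex ball of radius $2\rho$. Consequently,

$$|f-P|+\|\nabla f-\nabla P\|\le Cs\qquad\text{for }\|z\|\le\rho.$$

Together with (14) and Lemma 4.4, this shows that $J(\Sigma(s))$ is covered by $Cd^p$ intervals of length $s$. By Lemma 4.1, at most $Cd^p/s$ iterates have a gradient norm in $(s/2,s]$.

Summing over the values $s=2^{-j}s_0>\tau$ gives the stated bound for the iterates with gradient norm in $(\tau,s_0]$. Finally, $-1\le J(\varepsilon^k)\le1$, so (3) allows at most $2/(as_0^2)$ iterates with gradient norm above $s_0$. $\square$

Theorems 3.4 and 4.5 prove (1). In particular, we obtain the following.

**Corollary 4.6.** *If $\Lambda\ge3200$ and $N\ge\Lambda/200$, then for $\tau\in(0,\tau_0]$,*

$$\tau^{-1}\big(\log(1/\tau)\big)^{\Lambda/1000}\le K_N(\tau)\le\tau^{-1}\big(\log(1/\tau)\big)^{257\Lambda}.$$

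## 5. THE THRESHOLD OF LINEAR CONVERGENCE

We now turn to the condition $\Lambda<1/2$ of [15, Lem. 2.1 and Rem. 5.2].

We use Bernstein's inequality with its equality case [1]. If an entire function $b$ of exponential type at most $2$ is bounded on $\mathbb R$, then $|b'|\le2\sup_{\mathbb R}|b|$ on $\mathbb R$. If equality holds at one real point, then $b$ is a linear combination of $e^{2it}$ and $e^{-2it}$.

**Lemma 5.1.** *There is an absolute constant $\Lambda_0>1$ such that, for $1\le\Lambda\le\Lambda_0$ and $s\le c$, the set $J(\Sigma(s))$ is covered by $C$ intervals of length $s^{4/3}$.*

*Proof.* Let $\beta>0$ be a small absolute constant, to be fixed below, and suppose $1-\beta\le\alpha\le1$. Take $r=\beta/100$ in (13). By Lemma 4.2, it suffices to treat the part of $\Sigma(s)$ within distance $\rho$ of a point $u^0\in\Sigma(s)$.

Suppose first that $\nabla^2F(u^0)\le2-4\beta$. By (4), $\nabla^2J\le-\beta$ on this ball. Two points of $\Sigma(s)$ in the ball are then within $2s/\beta$ of each other, and their values differ by at most $Cs^2$.

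Otherwise, $\nabla^2F(u^0)$ has a unit eigenvector $v$ with eigenvalue greater than $2-4\beta$. Its Hilbert–Schmidt norm is at most $2$, so the other eigenvalues have modulus at most $4\sqrt\beta$. For small $\beta$, Lemma 4.3 thus applies with $E=\mathbb Rv$.

Write $\gamma(t)=u^0+tv+w(tv)$, and regard $f$ as a function of $t\in[-\rho,\rho]$. Differentiate the identity $Q\nabla J(\gamma)=0$ twice. Since $Q\nabla^2F(u^0)v=0$, we find $\gamma'=v+O(\beta)$ and $\gamma''=O(1)$, with absolute constants. Both $\nabla J(\gamma)$ and $\nabla^2J(\gamma)\gamma'$ are orthogonal to $\gamma''\in E^\perp$. Hence $f'''=D^3F(\gamma)[\gamma',\gamma',\gamma']$, and

$$f^{(4)}=D^4F(\gamma)[\gamma',\gamma',\gamma',\gamma']+3D^3F(\gamma)[\gamma',\gamma',\gamma''].$$

The function $u\mapsto2-D^2F(u)[v,v]$ is nonnegative on $\mathbb R^N$, has Hessian bounded by $16$, and is less than $4\beta$ at $u^0$. Its gradient at $u^0$ is therefore $O(\sqrt\beta)$. With (4), this gives

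$$f^{(4)}(t)=D^4F(u^0)[v,v,v,v]+O(\sqrt\beta).\tag{15}$$

Next, consider $b(t)=2F(u^0+tv)-1$. It satisfies $|b(t)|\le3e^{2|\operatorname{Im}t|}$ on $\mathbb C$, $|b|\le1$ on $\mathbb R$, and $b''(0)>4-8\beta$. By Montel's theorem, any sequence of such functions with $\beta\to0$ has a locally uniformly convergent subsequence. The limit $b_\infty$ satisfies $|b_\infty'|\le2$ on $\mathbb R$ and $b_\infty''(0)\ge4$. The equality case of Bernstein's inequality, applied to $b_\infty'$, yields $b_\infty'(t)=2\sin2t$.

So the first term on the right of (15) tends to $-8$ as $\beta\to0$, uniformly in the system and in $N$. Fix $\beta$ so small that $f^{(4)}\le-1$ on $[-\rho,\rho]$.

By Rolle's theorem, the set $\{|f'|\le Cs\}$ consists of a bounded number of intervals. A third finite difference of $f'$ shows that each has length at most $Cs^{1/3}$. The oscillation of $f$ on each of them is thus at most $Cs^{4/3}$. We conclude by (14), with $\Lambda_0=1/(1-\beta)$. $\square$

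**Theorem 5.2.** *The following assertions hold for every $N\ge1$ and $\tau\in(0,\tau_0]$.*

1. *If $\Lambda<1$, the schemes converge linearly to the unique maximizer of $J$, and $K_N(\tau)\le C\log(1/\tau)$.*
2. *If $\Lambda\ge1$, then $K_N(\tau)\ge c\,\tau^{-2/3}$.*
3. *If $1\le\Lambda\le\Lambda_0$, then $K_N(\tau)\le C\,\tau^{-2/3}$.*

*Proof.* Suppose $\Lambda<1$. Lemma 2.2 gives $\nabla^2J\le-2(\alpha-1)<0$. Let $\varepsilon^\infty$ be the maximizer of $J$, and $e_k=J(\varepsilon^\infty)-J(\varepsilon^k)$. By strong concavity,

$$(\alpha-1)\|\varepsilon^k-\varepsilon^\infty\|^2\le e_k\le\frac{\|\nabla J(\varepsilon^k)\|^2}{4(\alpha-1)}.$$

Inequality (3) then yields $e_{k+1}\le(1-4a(\alpha-1))e_k$ and $a\|\nabla J(\varepsilon^k)\|^2\le e_k$. Since $e_0\le2$ when $\alpha\|\varepsilon^0\|^2\le1$, the first assertion follows.

Suppose $\Lambda\ge1$. Consider the two-level system with $H_0=V=0$, $\mu=\operatorname{diag}(1,-1)$ and $\psi_{init}=(1,1)/\sqrt2$. Let $O$ be $\alpha$ times the projection onto $(1,-1)/\sqrt2$. With $\mathbf 1=(1,\dots,1)$ and $y=u\cdot\mathbf 1$, we have

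$$J(u)=\alpha(\sin^2y-\|u\|^2)\le0.$$

Start from $\varepsilon^0=y_0\mathbf 1$, where $y_0=2(\tau/\alpha)^{1/3}\le1$, and put $y_k=\varepsilon^k\cdot\mathbf 1$. Since $J(\varepsilon^0)\ge-y_0^4$, inequality (3) gives $|y_k-y_0|^2\le ky_0^4/a$. For $k\le a/(4y_0^2)$ we thus have $y_k\ge y_0/2$, and

$$\|\nabla J(\varepsilon^k)\|\ge\alpha(2y_k-\sin2y_k)\ge\alpha(y_0-\sin y_0)\ge\alpha y_0^3/7>\tau.$$

This proves the second assertion.

For the third, Lemmas 4.1 and 5.1 show that at most $Cs^{-2/3}$ iterates have a gradient norm in $(s/2,s]$. We sum over dyadic values of $s$ as in the proof of Theorem 4.5. $\square$

**Remark 5.3.** The factor $2$ in the condition $\alpha>2T\|\mu\|_*^2\|O\|_*$ of [15, Lem. 2.1] can therefore be replaced by $1$, and by nothing smaller. In the two-level example with $\alpha=1$, the Hessian of $J$ is singular at the maximizer.
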